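\documentclass[journal,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{Multiclass Classification and Dataset Construction via Local Experts Without Ground Truth: A~Square-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A local expert knows $R$ out of $K$ classes and answers with one of them even when the sample belongs to another class. Ahn, \"Ozg\"ur and Pilanci showed that, up to logarithmic factors, $K$-class classification takes $(K/R)^2$ such experts if these out-of-domain answers are adversarial, and $K/R$ if they are uniformly random. Someone who builds a dataset knows neither how the experts err nor any true labels, but can hire experts in stages and inspect their answers. We determine the number of experts needed in this situation, up to constant factors, for all $K$ and $R$. For conditionally independent experts with unknown confusion matrices, and any fixed error probability, it is
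\[
\Theta\bigg(\frac{(K/R)^{3/2}}{\sqrt{\ell}}\bigg),\qquad \ell=\min\{R,\log(eK/R)\}.
\]
More generally, if the experts are independent given a hidden type with $N\ge K$ values, it is $\Theta\big(\min\{(K/R)^2,(K/R)\sqrt{N/(R\ell)}\}\big)$. The same expression gives the number of experts needed to label $N$ samples exactly under adversarial noise. The statistical upper bound uses $O(N)$ unlabeled samples and tolerates experts that are only $2/3$ accurate on their own classes. The lower bound holds with unlimited unlabeled data, balanced classes, and experts that are perfect on their own classes.
\end{abstract}

\section{Introduction}
When a dataset has many classes, no single annotator or model may know all of them. Labels must then be assembled from specialists. Each specialist has to be recruited or trained, and can afterwards be applied to every sample, so the number of specialists is a basic measure of cost.

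Ahn, \"Ozg\"ur and Pilanci \cite{AOP} proposed a model for this problem. An expert is responsible for $R$ of the $K$ classes. It is correct on samples from those classes, and on any other sample it still names one of them. If these out-of-domain answers are adversarial, a fixed set of experts is always decodable exactly when every pair of classes shares an expert. This takes about $(K/R)^2$ experts. If the answers are independent and uniform, about $K/R$ experts suffice. The authors expected real classifiers to fall between the two models, and they left other noise laws and poorly trained experts to future work.

For other noise laws there is a circularity. To use an expert's behavior outside its domain we must know that behavior, and measuring it directly takes the labeled dataset that we are trying to build. What we do have is unlabeled data, and the freedom to choose later experts after seeing the answers of earlier ones. This leads to the following question:
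\medskip

\noindent\textit{How many $R$-class experts must be hired to label a $K$-class dataset, or to build a $K$-class classifier, when no true labels are available and nothing is known about the experts outside their domains?}
\medskip

\noindent Throughout, $2\le R\le K$ and logarithms are natural. We write
\begin{equation}\label{eq:M}
\kappa=\frac KR,\qquad \ell=\min\{R,\log(e\kappa)\},\qquad M(n)=\min\bigg\{\kappa^2,\ \kappa\sqrt{\frac{n}{R\ell}}\bigg\}.
\end{equation}
We show that the function $M$ answers both forms of the question.

\subsection{Contributions}
\begin{itemize}
\item Labeling $n\ge K$ samples exactly under adversarial noise takes $\Theta(M(n))$ experts (Theorems~\ref{thm:LB} and~\ref{thm:UB}). For binary experts this is $\Theta(K\sqrt n)$ for all $K\le n\le K^2$.
\item If the experts are independent given a hidden type with $N\ge K$ values, then classifying new samples with a fixed error probability takes $\Theta(M(N))$ experts (Theorems~\ref{thm:statLB} and~\ref{thm:statUB}). Allowing the experts to err on their own classes changes only the constant.
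\item In particular, if the uniform noise of \cite{AOP} is replaced by unknown noise, the number of experts is $\Theta(\kappa^{3/2}/\sqrt\ell)$ (Corollary~\ref{cor:DS}). The exponent lies halfway between the two exponents of \cite{AOP}.
\item These savings require hiring in stages. With domains fixed in advance, $\Omega(\kappa^2)$ experts are needed even for independent noise. Our schemes use $O(\log 2\kappa)$ rounds.
\end{itemize}

\section{Problem Formulation}\label{sec:model}
An \textit{expert} has a \textit{domain} $S\subseteq[K]$ of size $R$ and returns an element of $S$ on every sample. Whenever we specify a smaller domain, it is padded arbitrarily. An orchestrator holds unlabeled samples $x_1,\dots,x_n$, and learns about them only through the experts.

\begin{definition}[Hiring Scheme]
A scheme with budget $m$ chooses at most $m$ domains, one after another. After each choice, a new expert with that domain answers on all the samples. A choice may be randomized and may depend on all earlier answers. A round is a batch of domains chosen together. The scheme is nonadaptive if its domains are fixed in advance.
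\end{definition}

\subsection{Perfect Accuracy Setting}
Sample $x_i$ has class $z_i\in[K]$. An expert whose domain contains $z_i$ answers $z_i$. All other answers are arbitrary. The scheme must always output $z_1,\dots,z_n$.

\subsection{Statistical Setting}\label{sec:statmodel}
Each sample has a hidden \textit{type} $\tau\in[N]$, drawn independently from a distribution $\pi$, and its class is $z(\tau)\in[K]$. The $j$th expert hired with domain $S$ draws its answer from a distribution $W_{S,j}(\cdot\mid\tau)$ on $S$. Given the types, all answers are independent. Our only assumption on these confusion matrices is
\begin{equation}\label{eq:acc}
W_{S,j}\big(z(\tau)\mid\tau\big)\ge 2/3\qquad\text{whenever }z(\tau)\in S.
\end{equation}
The scheme knows $K$, $R$ and $N$, but not $\pi$, $z$ or $W$. It may use any finite number of unlabeled samples. It outputs a decoder, which receives the answers of the hired experts on a new sample and predicts its class. The error probability $P_e$ is taken over all the randomness, and we require $P_e\le\epsilon$ for every $(\pi,z,W)$.

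The case $N=K$ with $z(\tau)=\tau$ is the Dawid--Skene model \cite{DS} for local experts. The statistical model of \cite{AOP} is the instance of it with a uniform prior, perfect in-domain answers and uniform out-of-domain answers.

\subsection{Model Justification}
Types account for correlated errors. If a class has several visual styles, then the style of an image may sway many experts at once. With enough types, any joint behavior of experts that are perfect on their domains can be represented. Thus $N$ interpolates between independent and adversarial noise.

In the statistical setting we treat two experts with the same domain as two independent workers. Only Theorem~\ref{thm:statUB} uses this convention. For $N=K$ large, fixed $\epsilon$ and $4\le R\le K/2$ it can be avoided: run our scheme with domains of size $R-2$, and pad each one differently. There are at least $K^2/8$ paddings of each domain and only $O(K^{3/2})$ experts.

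\section{Paper Organization}
We take up three questions in turn.
\begin{enumerate}
\item How many experts are necessary to label a given dataset? (Section~\ref{sec:perfect})
\item How should the experts be chosen in order to meet this bound? (Section~\ref{sec:alg})
\item How many experts are needed to classify samples that have not been seen yet? (Section~\ref{sec:stat})
\end{enumerate}
Sections~\ref{sec:disc} and~\ref{sec:related} discuss open problems and earlier work. The longer proofs are in the Appendix.

Implicit constants are absolute unless $\epsilon$ is said to be fixed. For a number of samples $n\ge K$ we put $\gamma=\sqrt{n/(R\ell)}$, so that $M(n)=\kappa\min\{\kappa,\gamma\}$. Since $\ell\le\kappa$ and $\ell^2\le e\kappa$,
\begin{equation}\label{eq:gamma}
\gamma\ge1,\qquad \gamma^4\ge\kappa/e,\qquad \ell\le 2+4\log\gamma .
\end{equation}

\section{Perfect Accuracy Setting}\label{sec:perfect}
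For the lower bound we give each sample a short list of candidate classes, one of which is correct. An expert helps with a sample only if its domain contains two of that sample's candidates. We choose the lists so that no domain helps with many samples.

\subsection{Ranking Datasets}
Let $n=rK$. An array $T\in[K]^{n\times d}$ is \textit{regular} if every class occurs in it exactly $rd$ times. For a domain $S$, let
\[
T_i(S)=\{j\in[d]:T_{ij}\in S\},\qquad \Gamma(S)=\sum_{i=1}^n\big(|T_i(S)|-1\big)_+ .
\]

\begin{definition}[Ranking Dataset]
A ranking dataset consists of a regular array $T$ and, for each row $i$, an ordering $\sigma_i$ of $[d]$. The class of sample $i$ is $T_{ij}$, where $j$ is the first column in $\sigma_i$. An expert with domain $S$ answers $T_{ij}$, where $j$ is the first column of $T_i(S)$ in $\sigma_i$. If $T_i(S)$ is empty, it answers $\min S$. The dataset is balanced if every class has exactly $r$ samples.
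\end{definition}

These experts are deterministic and perfect on their domains. Balance correlates the labels, and a scheme could try to exploit this. We handle it by proving an exponentially small success probability for independent orderings, and then conditioning.

\begin{lemma}\label{lem:rank}
Let $0<a<1/2$ and $\beta=(a/e)\,(a/(2e))^{1/a}$, and fix a regular $n\times d$ array. Consider a deterministic scheme such that, for all orderings, its domains $S_1,S_2,\dots$ cover $[K]$ and satisfy $n+\sum_q\Gamma(S_q)\le\beta dn$. If the orderings are uniformly random subject to balance, then the expected fraction of correct labels is at most $3a/2$.
\end{lemma}

\begin{proof}
First let the $\sigma_i$ be independent and uniform. Condition on a complete transcript, which determines the domains and the output. The transcript occurs exactly when each $\sigma_i$ produces the recorded answers on the recorded domains. Hence the $\sigma_i$ remain independent.

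For row $i$, consider the hypergraph on $[d]$ with edges $T_i(S_q)$. Each connected component has size at most $1+\sum_q(|T_i(S_q)|-1)_+$. The transcript constrains only the orders inside the components. In a uniform ordering, the interleaving of the components is independent of these orders. So a component $C$ contains the first column with conditional probability $|C|/d$. The columns that carry the label output for sample $i$ all lie in one component, because that label belongs to some domain. Therefore the conditional probabilities $p_i$ of a correct label satisfy $\sum_ip_i\le\beta n$. If $X$ is the number of correct labels, the Chernoff bound gives
\[
\PP(X\ge an)\le(e\beta/a)^{an}=(a/(2e))^n .
\]

Let $\mathcal B$ be the event that the dataset is balanced. Form the $n\times n$ matrix whose entry in row $i$ and column $(k,s)\in[K]\times[r]$ is $|\{j:T_{ij}=k\}|/(rd)$. It is doubly stochastic because $T$ is regular. By the theorem of Egorychev and Falikman \cite{Eg,Fa}, the permanent of an $n\times n$ doubly stochastic matrix is at least $n!/n^n\ge e^{-n}$. Here the permanent is the probability that the pairs $(z_i,s_i)$ are all distinct, where the $s_i$ are independent and uniform in $[r]$. That event implies $\mathcal B$, so $\PP(\mathcal B)\ge e^{-n}$. It follows that $\PP(X\ge an\mid\mathcal B)\le a/2$, and so $\EE[X/n\mid\mathcal B]\le 3a/2$.
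\end{proof}

The next lemma supplies the arrays. Its two constructions, one algebraic and one random, account for the two terms in the definition of $\ell$.

\begin{lemma}\label{lem:array}
If $K$ divides $n$ and $d$ is a positive integer with $16nd^2\le\kappa^2R\ell$, then there is a regular $n\times d$ array with $\Gamma(S)\le2R\ell$ for every domain $S$.
\end{lemma}

\subsection{Lower Bound on the Number of Local Experts}

\begin{theorem}\label{thm:LB}
For every $\epsilon\in(0,1)$ there is $c_\epsilon>0$ with the following property. Let $n\ge K>1/(1-\epsilon)$. There is a multiple $n'\le n$ of $K$ such that any scheme that correctly labels an expected fraction at least $1-\epsilon$ of every balanced ranking dataset with $n'$ samples has budget
\[
m\ge c_\epsilon M(n).
\]
For nonadaptive schemes, one may take $n'=K$ and conclude that $m\ge c_\epsilon\kappa^2$.
\end{theorem}

\begin{proof}
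Let $a=(1-\epsilon)/2$, let $\beta$ be as in Lemma~\ref{lem:rank}, and let $d_0=\lceil2/\beta\rceil$. A scheme that hires nobody has expected accuracy $1/K$ when the class names are randomly permuted, so $m\ge1$. Since $M(n)\le\kappa^2$, we may therefore assume that $\kappa$ is large in terms of $\epsilon$, and in particular that $\kappa\ge16d_0^2$.

Add $\lceil\kappa\rceil$ domains that cover $[K]$, so that the budget becomes $m'=m+\lceil\kappa\rceil$. Apply Lemma~\ref{lem:rank} to each value of the scheme's randomness. As $3a/2<1-\epsilon$, for every regular $n'\times d$ array with $d\ge d_0$ some run must satisfy
\begin{equation}\label{eq:need}
\sum_q\Gamma(S_q)>(\beta d-1)n'\ge\beta dn'/2 .
\end{equation}

Let $n_0=\kappa^2R\ell/(16d_0^2)$, which is at least $K$. Let $n'$ be the largest multiple of $K$ not exceeding $\min\{n,n_0\}$, so $n'\ge\frac12\min\{n,n_0\}$. Take the array of Lemma~\ref{lem:array} with $d=\lfloor\frac\kappa4\sqrt{R\ell/n'}\rfloor\ge d_0$. Then \eqref{eq:need} gives
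\[
m'\ge\frac{\beta dn'}{4R\ell}\ge\frac{\beta}{32}\,\kappa\sqrt{\frac{n'}{R\ell}}\ge\frac{\beta}{200\,d_0}M(n).
\]
By \eqref{eq:gamma}, $M(n)\ge\kappa(\kappa/e)^{1/4}$. So for large $\kappa$, subtracting the $\lceil\kappa\rceil$ added domains loses at most a factor of two.

For a nonadaptive scheme take $n'=K$, $d=d_0$ and $T_{ij}=\omega(i+j)$, where $\omega:\mathbb Z_K\to[K]$ is a uniformly random bijection. Every domain satisfies $\EE\,\Gamma(S)\le K\binom{d_0}2\kappa^{-2}$. For an $\omega$ at which $\sum_q\Gamma(S_q)$ is at most its mean, \eqref{eq:need} gives $m'\ge\beta\kappa^2/d_0$.
\end{proof}

Take $\epsilon=1/3$ and duplicate samples to bring the dataset to size $n$. This shows that perfect accuracy requires $\Omega(M(n))$ experts for all $n\ge K\ge2$.

\section{Algorithms via Clique Covering and Knockout Tournaments}\label{sec:alg}
Our scheme runs a knockout tournament on the classes for every sample, with the same bracket for all samples. To see the source of the square root, let $R=2$. A node of the bracket with $g$ classes below it sees at most $\min\{g^2,n\}$ different pairings. The nodes of this size therefore need $(K/g)\min\{g^2,n\}$ experts together, which is largest at $g=\sqrt n$. For general $R$ we must also pack many pairings into one domain.

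\subsection{Clique Covering}
A family of vertex sets \textit{covers} a graph if each edge lies within one of the sets.

\begin{lemma}\label{lem:cover}
Let $u\ge1$ be an integer and let $G$ be a simple graph with at most $uR$ vertices.
\begin{enumerate}
\item[(a)] $G$ can be covered by $O(u^2)$ sets of size at most $R$.
\item[(b)] If $G$ has at most $n$ edges, where $n\ge K$, then $O(\gamma^{4/3}u^{2/3})$ such sets suffice.
\end{enumerate}
\end{lemma}

Placing $\lfloor R/2\rfloor$ arbitrary edges in each set would use about $n/R=\ell\gamma^2$ sets. Near the critical scale $u=\gamma$, part (b) saves the factor $\ell$.

\subsection{The Shared Tournament}\label{sec:tour}
A \textit{contest} on a set $P$ of classes is judged by one or more experts whose common domain contains $P$. On each sample, its winner is the member of $P$ with the most votes, with ties broken by index.

Split $[K]$ into $\lceil\kappa\rceil$ blocks of at most $R$ classes. For $0\le j\le\lceil\log_2\kappa\rceil$, partition the blocks into consecutive \textit{groups of level $j$}, each of $2^j$ blocks except possibly the last. There are $\lceil\kappa/2^j\rceil\le2\kappa/2^j$ such groups. We compute a \textit{champion} for every sample in every group, one level per round.
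\begin{itemize}
\item At level $0$, the champion is the winner of a contest on the block.
\item A group of level $j\ge1$ with only one subgroup inherits its champions. Otherwise each sample has two champions, one in each subgroup. Over all samples, these pairs form a graph with at most $2^jR$ vertices and $n$ edges. Cover it by Lemma~\ref{lem:cover} and use the covering sets as domains. The new champion of a sample is the winner of the contest on its pair.
\end{itemize}
The label of a sample is its champion at the top level.

\begin{theorem}\label{thm:UB}
In the perfect accuracy setting with $n\ge K$, the shared tournament with one expert per domain labels all samples correctly. It uses $O(M(n))$ experts and $1+\lceil\log_2\kappa\rceil$ rounds. Hence the minimum budget is $\Theta(M(n))$.
\end{theorem}

\begin{proof}
The true class wins every contest in which it takes part, so it is the final champion. Let $j_0=\log_2\min\{\kappa,\gamma\}$. By Lemma~\ref{lem:cover}, the number of domains at level $j$ is
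\begin{equation}\label{eq:level}
O\big(\kappa\min\{2^j,\gamma^{4/3}2^{-j/3}\}\big)=O\big(M(n)\,2^{-|j-j_0|/3}\big).
\end{equation}
(If $\gamma>\kappa$, then every level has $j<j_0+1$ and the first term of the minimum suffices.) Summing over $j$ gives $O(M(n))$.
\end{proof}

\section{Statistical Setting}\label{sec:stat}

\subsection{Lower Bound}

\begin{theorem}\label{thm:statLB}
Let $\epsilon\in(0,1)$ and $N\ge K>1/(1-\epsilon)$. Every scheme that guarantees $P_e\le\epsilon$ has budget at least $c_\epsilon M(N)$, and at least $c_\epsilon\kappa^2$ if it is nonadaptive. This holds for any number of unlabeled samples, even if the classes are equally likely and the experts are deterministic and perfect on their domains. For $N=K$ it holds within the Dawid--Skene model.
\end{theorem}

\begin{proof}
Regard the $n'\le N$ samples of a balanced ranking dataset as equally likely types. Deterministic answers are conditionally independent, so this is an instance of the statistical model. If $n'=K$, it has one type per class. We can simulate a statistical scheme on this instance by resampling the dataset, and then apply its decoder to each of the $n'$ samples. The expected fraction of wrong labels is $P_e$. Now apply Theorem~\ref{thm:LB} with $n=N$.
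\end{proof}

\subsection{Upper Bound}
We first make the tournament robust. Its cost \eqref{eq:level} is concentrated near one level, so the other levels can afford more experts per contest. This adapts the noisy tournament of Feige et al.\ \cite{FRPU}.

\begin{lemma}\label{lem:noisy}
Let $\eta\in(0,1)$. The following hold conditionally on the types.
\begin{enumerate}
\item[(a)] With $O(M(n)\log(2/\eta))$ experts, one can label $n\ge K$ samples so that each label is correct with probability at least $1-\eta$.
\item[(b)] For every integer $k\ge1$, there is a nonadaptive set of $O((\kappa+\kappa^2/k)\log(2/\eta))$ experts whose answers on any sample yield a list of at most $k$ classes that contains the true class with probability at least $1-\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:acc} and Hoeffding's inequality, the true class loses a contest judged by $r$ new experts with probability at most $e^{-r/18}$, conditionally on all earlier answers.

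For (a), hire $\lceil18(\log(4/\eta)+|j-j_0|)\rceil$ experts per domain at level $j$. The true class takes part in at most one contest per level. It is therefore eliminated with probability at most $\frac\eta4\sum_je^{-|j-j_0|}<\eta$. The number of experts follows from \eqref{eq:level}.

For (b), stop at the first level $j_1$ with $\kappa/2^{j_1}\le k$, and list the champions of that level. Cover all pairs inside each group by Lemma~\ref{lem:cover}(a). This takes $O(\kappa2^j)$ domains at level $j$, and they do not depend on the samples. Repeat the domains as in (a), with $j_1$ in place of $j_0$. The claim follows since $2^{j_1}\le\max\{1,2\kappa/k\}$.
\end{proof}

Part (a) labels the samples at hand, but it does not give a classifier. A new sample draws new noise, and its tournament may call for pairings that no hired expert covers.

We therefore label $O(N)$ samples, called \textit{anchors}, and classify a new sample by comparing it with them. A typical type has only a constant number of anchors, which is too few to estimate a confusion matrix. So we average over experts rather than over samples. Several independent groups of experts each produce a short list of classes, and the \textit{profile} of a sample records how often each class is listed. Samples of the same type have close profiles. Anchors with close profiles can carry only a few distinct labels, because each of those labels must appear on most of the lists. This splits the problem into subproblems with fewer classes, on which we recurse.

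\begin{theorem}\label{thm:statUB}
For all $\epsilon\in(0,1)$ and $N\ge K$, there is a scheme that guarantees $P_e\le\epsilon$ with
\[
m=O\big(\epsilon^{-1/2}\log(2/\epsilon)\,M(N)\big)
\]
experts. It uses $\lceil N/\epsilon\rceil$ unlabeled samples and $O(\log2\kappa)$ rounds.
\end{theorem}

For fixed $\epsilon$, Theorems~\ref{thm:statLB} and~\ref{thm:statUB} show that the minimum budget is $\Theta(M(N))$. It reaches the adversarial order $\kappa^2$ when $N$ is of order $K^2\ell/R$. At the other end we obtain the following.

\begin{corollary}\label{cor:DS}
Fix $\epsilon\in(0,1/2)$. In the Dawid--Skene model with unknown confusion matrices and no labeled data, the minimum number of $R$-class experts needed for $P_e\le\epsilon$ is
\[
\Theta\Bigg(\frac{(K/R)^{3/2}}{\sqrt{\min\{R,\log(eK/R)\}}}\Bigg),
\]
uniformly over $2\le R\le K$.
\end{corollary}

\section{Discussion and Future Work}\label{sec:disc}
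The hard instances for Corollary~\ref{cor:DS} satisfy every assumption of the statistical model in \cite{AOP} except that the out-of-domain answers have an unknown law. The cost of this one change is polynomial in $K/R$, and no amount of unlabeled data removes it. In contrast, in-domain errors at the rate allowed by \eqref{eq:acc} cost only a constant factor.

Several questions remain. Our bounds do not match in their dependence on $\epsilon$, and the constant in Theorem~\ref{thm:statUB} is far too large for practical use. We have not determined the exact order for datasets with fewer than $K$ samples, or for a fixed number of rounds greater than one. We also count experts rather than individual answers, and we assume that an expert can be hired for any domain. It would be useful to understand mixed costs and restricted pools of experts.

\section{Related Work}\label{sec:related}

\subsection{Local Experts and Crowdsourcing}
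The closest work is \cite{AOP}, which introduced the model and its link to clique covering. Its bounds concern domains chosen without looking at any answers, under either adversarial or uniform noise. We know of no earlier bounds for sequential hiring in this model. Unknown confusion matrices go back to Dawid and Skene \cite{DS}, and multiclass budget bounds were given by Karger, Oh and Shah \cite{KOS}. Specialized workers are studied in \cite{SL,KLC}, for binary tasks with hidden types. These works count answers per task, and their workers can return every label. Vongkulbhisal et al.\ \cite{VVV} merge a given collection of classifiers with different label sets, using soft outputs on unlabeled data.

\subsection{Multiclass Reductions and Tournaments}
For $R=2$, covering all pairs is the one-vs.-one method \cite{HT}. Decision DAGs \cite{PCS} evaluate only $K-1$ pairwise classifiers per sample, but train all of them. Error-correcting tournaments \cite{BLR} and the hyperplane codes of \cite{PNGJP} use far fewer classifiers, each of which may depend on many classes. Labeling a single sample is a form of maximum finding, which is well understood under noise \cite{FRPU} and with limited rounds \cite{CMM}. In our problem each comparison is made in $n$ instances at once. The conditional independence used in Lemma~\ref{lem:rank} is familiar from direct product theorems for decision trees \cite{NRS}.

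\subsection{Combinatorial Tools}
Approximation algorithms for covering a graph by sets of bounded size appear in \cite{GHHY}. Lemma~\ref{lem:cover} is an extremal bound, proved by counting stars in the manner of K\H{o}v\'ari, S\'os and Tur\'an \cite{KST}. The algebraic arrays in Lemma~\ref{lem:array} are a variant of the Sidon sets of Erd\H{o}s and Tur\'an \cite{ET}. Lemma~\ref{lem:ball} is a version of the ball-growing argument of Awerbuch and Peleg \cite{AP}.

\appendix

\subsection{Proof of Lemma~\ref{lem:array}}
Write $n=rK$. Index the rows by pairs $(s,v)$ with $0\le s<r$ and $v\in[K]$, and the columns by $0\le x<d$.

\subsubsection{The case $\ell=R$}
The hypothesis reads $16rd^2\le K$. Identify $[K]$ with $\mathbb Z_K$. Choose a prime $p$ with $2rd\le p\le4rd$, and set
\[
a_{s,x}=2px+\big((x+sd)^2\bmod p\big),\qquad T_{(s,v),x}=a_{s,x}+v .
\]
Each class occurs once for each pair $(s,x)$, so $T$ is regular. We have $0\le a_{s,x}<2pd\le K/2$, and the entries of a row are distinct.

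We claim that for $x\ne y$ the residue of $a_{s,x}-a_{s,y}$ modulo $K$ determines $(s,x,y)$. The residue determines the difference as an integer. That integer is $2p(x-y)+w$ with $|w|<p$, so it determines $x-y$ and $w$. Now
\[
w\equiv(x-y)(x+y+2sd)\pmod p,\qquad 0<|x-y|<p,\qquad 0\le x+y+2sd<p .
\]
Hence $x+y+2sd$ is determined. Since $x+y<2d$, so are $s$ and $x+y$, which proves the claim.

It follows that two classes occur together in at most one row. Thus $\Gamma(S)\le\sum_i\binom{|T_i(S)|}2\le\binom R2\le2R\ell$.

\subsubsection{The case $\ell=\log(e\kappa)$}
Let $T_{(s,v),x}=\omega_{s,x}(v)$, where the $\omega_{s,x}$ are independent uniform permutations of $[K]$. This array is regular. Since $R\ell\le K\le n$, the hypothesis gives $d\le\kappa$.

Fix $S$. For each $s$, reveal the elements of $\omega_{s,0}^{-1}(S),\dots,\omega_{s,d-1}^{-1}(S)$ one at a time. Then $\Gamma(S)$ is the number of steps that repeat an element already revealed for the same $s$. There are $rdR$ steps, and each is a repeat with conditional probability at most $(d-1)R/(K-R+1)\le d/\kappa$. Therefore
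\[
\EE\,e^{\Gamma(S)}\le(1+2d/\kappa)^{rdR}\le\exp(2nd^2/\kappa^2)\le e^{R\ell/8},
\]
and $\PP(\Gamma(S)>2R\ell)<e^{-R\ell}$. There are at most $(e\kappa)^R=e^{R\ell}$ domains, so a union bound completes the proof. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:cover}}
Add isolated vertices so that there are exactly $g=uR$ vertices. Let $\rho=\lfloor R/2\rfloor\ge R/3$. For (a), split the vertices into at most $3u$ parts of size at most $\rho$, and take all unions of two parts.

If $u\le\max\{\gamma,e^2\}$, then (b) follows from (a), because $\gamma\ge1$. So assume that $u>\max\{\gamma,e^2\}$. By \eqref{eq:gamma}, $\ell\le5\log u\le5\sqrt u$.

Suppose that $E$ edges are still uncovered, where $\rho\le E\le n$, and put $y=(R\ell u^2/E)^{1/3}$. We have $y\ge1$ because $n=R\ell\gamma^2$. We claim that some set of at most $R$ vertices contains at least $R\ell/(1200y)$ uncovered edges.

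Let $s=\lfloor\ell/(100y)\rfloor$. If $s=0$, the endpoints of any $\rho$ uncovered edges will do. Suppose that $s\ge1$. Then $y\le\ell/100\le\sqrt u/20$, so $E/g=\ell u/y^3\ge400\ell/y$. Thus $\Delta=\lfloor E/g\rfloor$ satisfies $\Delta\ge2s$ and $\Delta\ge E/(2g)$. From the uncovered edges at each vertex $v$, form $\lfloor\deg(v)/\Delta\rfloor$ edge-disjoint stars with center $v$ and $\Delta$ leaves. This gives at least $2E/\Delta-g\ge g$ stars, of which we keep $g$. Each edge lies in at most two of them.

Draw $s$ batches of $b=\lfloor\rho/s\rfloor$ independent uniform vertices, and let $A$ be the set of vertices drawn. Since $s\le R/100$, we have $b\ge R/(6s)$. Call a star \textit{good} if at least $s$ of its leaves lie in $A$. As long as fewer than $s$ leaves of a given star have been drawn, at least $\Delta/2$ remain. Moreover,
\[
\frac{b\Delta}{2g}\ge\frac{R}{6s}\cdot\frac{E}{4g^2}=\frac{\ell}{24sy^3}\ge\frac1{y^2}.
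\]
So the next batch contains a new leaf with probability at least $1-e^{-1/y^2}\ge1/(ey^2)$. Using $1+2\log y\le2y$, the star is good with probability at least
\[
(ey^2)^{-s}\ge e^{-2sy}\ge e^{-\ell/50}\ge u^{-1/10}.
\]
The expected number of good stars is thus at least $gu^{-1/10}\ge R$, and some outcome has $\rho$ good stars. Their centers, together with $A$, form a set of at most $2\rho\le R$ vertices. It contains at least $\rho s/2\ge R\ell/(1200y)$ uncovered edges, as claimed.

Choose such sets repeatedly. Each covers at least $cE^{1/3}$ new edges, where $c=(R\ell/u)^{2/3}/1200$. By concavity, each reduces $E^{2/3}$ by at least $2c/3$. After at most $3n^{2/3}/(2c)=1800\,\gamma^{4/3}u^{2/3}$ sets, fewer than $\rho$ edges remain, and one more set covers them. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:statUB}}

\subsubsection{Two lemmas}
The first lemma shows that profiles concentrate at a rate that depends on the length of the lists and not on $K$.

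\begin{lemma}\label{lem:conc}
Let $L_1,\dots,L_t$ be independent random subsets of $[K]$, each of size at most $k$, and let $\phi_b=|\{j:b\in L_j\}|/t$. If $\delta>0$ and $t\ge2/\delta$, then
\[
\PP\big(\|\phi-\EE\phi\|_\infty>\delta\big)\le(2k/\delta)\,e^{-t\delta^2/2}.
\]
\end{lemma}

\begin{proof}
Fix $b$. Let $X_j=\mathbf 1\{b\in L_j\}$, $X=\sum_jX_j$ and $f=\EE\phi_b$. By independence and Hoeffding's inequality,
\begin{align*}
\PP(X>tf+t\delta)&\le\frac1{t\delta}\,\EE\big[X\,\mathbf 1\{X>tf+t\delta\}\big]
=\frac1{t\delta}\sum_j\PP(X_j=1)\,\PP(X-X_j>tf+t\delta-1)\\
&\le\frac f\delta\,\PP(X>tf+t\delta/2)\le\frac f\delta\,e^{-t\delta^2/2}.
\end{align*}
The event $X<tf-t\delta$ is possible only if $f>\delta$, and then Hoeffding's inequality gives the same bound for it. Now sum over $b$ and use $\sum_b\EE\phi_b\le k$.
\end{proof}

\begin{lemma}\label{lem:ball}
Let $V$ be a finite pseudometric space. Let $\lambda>0$, let $h,q\ge2$ be integers, and put $J=1+h\lceil\log_2q\rceil$. There is a family of subsets of $V$, each marked ordinary or terminal, such that:
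\begin{enumerate}
\item[(i)] each set lies within distance $\lambda J$ of some point of $V$;
\item[(ii)] every nonempty $D\subseteq V$ of diameter at most $\lambda$ is contained in one of the sets;
\item[(iii)] the ordinary sets have total size at most $(1+1/h)|V|$, and there are at most $|V|/q$ terminal sets.
\end{enumerate}
\end{lemma}

\begin{proof}
While points remain, pick one, and let $B_j$ be the set of remaining points within distance $\lambda j$ of it. If $|B_{j+1}|\le(1+1/h)|B_j|$ for some $0\le j\le J-2$, output $B_{j+1}$ as an ordinary set and delete $B_j$. Otherwise $|B_{J-1}|\ge(1+1/h)^{J-1}\ge q$. In that case, output $B_J$ as a terminal set and delete $B_{J-1}$. Property (i) is clear, and (iii) holds because the deleted sets are disjoint. For (ii), consider the first step that deletes a point of $D$. The set output at that step contains $D$.
\end{proof}

\subsubsection{Parameters}
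Let $n=\lceil N/\epsilon\rceil$ and $\gamma=\sqrt{n/(R\ell)}$. Since $M(n)\le\sqrt{2/\epsilon}\,M(N)$, it suffices to use $O(M(n)\log(2/\epsilon))$ experts. If $\gamma>\kappa$, then Lemma~\ref{lem:noisy}(b) with $k=1$ and $\eta=\epsilon$ does this. So assume that $d=\kappa/\gamma\ge1$, and set
\[
k=\lceil d^2\rceil,\qquad q=4k^2,\qquad h=2+\lceil\log_{4/3}k\rceil,\qquad J=1+h\lceil\log_2q\rceil,
\]
\[
\delta=\frac1{100J},\qquad t=\Big\lceil\frac2{\delta^2}\log\frac{24hk}{\delta\epsilon}\Big\rceil,\qquad Q=\gamma^{4/3}\kappa^{2/3}=M(n)\,d^{-1/3}.
\]
Then $h=O(\log2d)$ and $ht=O(\log^6(2d)\log(2/\epsilon))$. By Lemma~\ref{lem:cover}(b), applied three times, any graph on $[K]$ with at most $3n$ edges is covered by $O(Q)$ domains.

\subsubsection{Construction}
Draw anchors $x_1,\dots,x_n$, and compute labels $\hat z_1,\dots,\hat z_n$ by Lemma~\ref{lem:noisy}(a) with $\eta=\epsilon/4$. We build a tree of \textit{cells} $U\subseteq[n]$, one depth at a time, with new experts at each depth. Every cell has a class set $C(U)$. The root is $[n]$ and has class set $[K]$. For any other cell, $C(U)=\{\hat z_i:i\in U\}$. A cell is a leaf if it is marked terminal or if $|C(U)|=1$. Otherwise it is internal.

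Each internal cell $U$ receives $t$ \textit{screens}, which use disjoint groups of experts. A screen maps a sample to a list of classes, as follows.
\begin{itemize}
\item At the root, a screen is a copy of Lemma~\ref{lem:noisy}(b) with list size $k$ and $\eta=0.05$.
\item At any other cell, split $C(U)$ into pairs, with at most one class left over. A screen judges a contest on each pair by $54$ experts. It lists the winners and the leftover class, so its list has size $\lceil|C(U)|/2\rceil$.
\end{itemize}
In both cases, if the true class lies in $C(U)$, then a screen lists it with probability at least $0.95$. The profile $\phi^U(x)$ of a sample $x$ is the vector whose entry $\phi^U_b(x)$ is the fraction of the $t$ screens that list $b$.

Let $V=\{i\in U:\phi^U_{\hat z_i}(x_i)\ge0.94\}$, with distance $\|\phi^U(x_i)-\phi^U(x_{i'})\|_\infty$. The children of $U$ are the sets given by Lemma~\ref{lem:ball} for $V$ and $\lambda=4\delta$. Finally, for every terminal cell $U$ we hire new experts so that each pair in $C(U)$ has a contest judged by $t$ of them.

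\subsubsection{Number of experts}
A child $U'$ of $U$ lies within distance $4\delta J=0.04$ of some anchor $v$. Hence $\phi^U_b(x_v)\ge0.9$ for every $b\in C(U')$. The entries of a profile sum to at most the list size. So the children of the root have at most $k/0.9\le2k$ classes, and for any other internal cell $U$,
\[
|C(U')|\le\frac{\lceil|C(U)|/2\rceil}{0.9}\le\frac34\,|C(U)| .
\]
Consequently, every cell other than the root has at most $2k$ classes, all lists have size at most $k$, and all internal cells have depth less than $h$. By Lemma~\ref{lem:ball}(iii), the internal cells of any one depth have total size at most $(1+1/h)^hn\le3n$.

A screen at the root uses $O(\kappa+\kappa^2/k)$ experts. This is $O(Q)$, because $\kappa^2/k\le\gamma^2\le Q$ and, by \eqref{eq:gamma}, $\kappa\le e^{1/3}Q$. At each later depth, the screens of all internal cells involve at most $3n$ pairs in total. We cover these pairs by $O(Q)$ domains and hire $54t$ experts for each domain, shared among the cells. The terminal cells of one depth number at most $3n/q$, and each has at most $q$ pairs of classes. So they too need $O(tQ)$ experts. The whole tree therefore uses
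\[
O(htQ)=O\big(M(n)\,d^{-1/3}\log^6(2d)\log(2/\epsilon)\big)=O\big(M(n)\log(2/\epsilon)\big)
\]
experts. Labeling the anchors costs the same order. The number of rounds is $O(\log2\kappa+h)=O(\log2\kappa)$.

\subsubsection{Decoder}
A new sample $x$ starts at the root. At an internal cell $U$, with $V$ as above, let
\[
D=\{i\in V:\|\phi^U(x_i)-\phi^U(x)\|_\infty\le2\delta\}.
\]
This set has diameter at most $4\delta$. If it is nonempty, move to the first child that contains it, which exists by Lemma~\ref{lem:ball}(ii). At a leaf with one class, output that class. At any other leaf $U$, output the class that wins all of its contests within $C(U)$. If some step is impossible, output an arbitrary class.

\subsubsection{Error probability}
The probability that no anchor has the type of $x$ is
\[
\sum_\tau\pi_\tau(1-\pi_\tau)^n\le\frac N{en}\le\frac\epsilon e .
\]
Condition on all the types, and suppose that some anchor $x_i$ has the same type as $x$. Let $z$ be their common class. We have $\hat z_i=z$ except with probability $\epsilon/4$.

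Suppose that $\hat z_i=z$ and that $x$ has reached an internal cell $U$ with $i\in U$. Condition on all answers of the experts hired earlier, both on the anchors and on $x$. These determine $U$ and its screens, whose experts are new. Since $x$ and $x_i$ have the same type, their profiles have the same conditional mean $\bar\phi$. Since $z\in C(U)$, we have $\bar\phi_z\ge0.95$. By Lemma~\ref{lem:conc}, both profiles are within $\delta$ of $\bar\phi$, except with probability
\[
(4k/\delta)\,e^{-t\delta^2/2}\le\epsilon/(6h).
\]
When they are, $i\in V$ because $\delta\le0.01$, and $i\in D$. So $x$ moves to a child that contains $i$.

There are at most $h$ such steps. Hence, except with a further probability $\epsilon/6$, the sample $x$ reaches a leaf whose class set contains $z$. There $z$ loses one of its contests with probability at most $2ke^{-t/18}\le\epsilon/12$, and otherwise the decoder outputs $z$. Altogether,
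\[
P_e\le\epsilon\Big(\frac1e+\frac14+\frac16+\frac1{12}\Big)<\epsilon .
\]
\hfill$\square$

\end{document}
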